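# Product-Limit and Kernel Density Estimators Conditional on the Sample Size Under Random Left-Truncation and Dependent Data

Claude

*Autonomous unpublished manuscript*

*Limit theorems for left-truncated data are customarily stated conditionally on the observed sample size $n$. We determine the effect of this conditioning when the $N$ latent lifetimes are stationary with strong mixing coefficients $O(e^{-(\log k)^{1+\nu}})$. The lifetimes have a continuous density, the truncation times are i.i.d., and the probability of being observed is bounded away from zero. Estimation is on a compact interval below the right endpoint of the lifetimes. Suppose that the standardized value $z$ of $n$ satisfies $z^2/2\le(\kappa\log N)^{1+\nu}$. For $\kappa<1/2$, the product-limit process is conditionally asymptotically Gaussian, with an explicit drift proportional to $z$ and a reduced covariance. For $1/2<\kappa<1$, the worst-case conditional error of the product-limit estimator is $N^{\kappa-1+o(1)}$. For $\kappa>1$, it can converge to a wrong distribution. The kernel density estimator with bandwidth $n^{-\beta}$, $0<\beta<1$, is conditionally uniformly consistent if $\kappa<1/2$ or $\kappa+\beta<1$. It can fail if $\kappa>1/2$ and $\kappa+\beta>1$. Worst cases are taken over the mixing class and may depend on $N$.*

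**Keywords** Conditional limit theorem; Kernel density estimator; Local limit theorem; Product-limit estimator; Strong mixing; Truncated data.

**Mathematics Subject Classification** 62G07; 62G20; 60F05.

## 1. Introduction and Preliminaries

A left-truncated study sees only the subjects who survive long enough to be recruited. Its sample size is therefore an outcome of the experiment, and it is usual to condition on that outcome.

Let $X_1,\dots,X_N$ be nonnegative lifetimes with distribution function (d.f.) $F$ and density $f$. Let $T_1,\dots,T_N$ be nonnegative truncation times with d.f. $G$. The pair $W_i=(X_i,T_i)$ is observed when $I_i=1(T_i\le X_i)$ equals one. Put
$$n=\sum_{i=1}^N I_i,\qquad \gamma=EI_1,\qquad C_n(t)=\frac1n\sum_{i=1}^N1(T_i\le t\le X_i).$$
The product-limit (PL) estimator and the kernel density estimator are
$$\widehat F_n(t)=1-\prod_{i:\,T_i\le X_i\le t}\Big(1-\frac1{nC_n(X_i)}\Big),\qquad f_n(t)=\frac1{h_n}\int K\Big(\frac{t-s}{h_n}\Big)\,d\widehat F_n(s).\tag{1.1}$$

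If the lifetimes are independent, the observed pairs are i.i.d. given $n$, with a law that does not depend on $n$. This reduction underlies the theory of Woodroofe (1985), Stute (1993), and Stute and Wang (2008).

For strongly mixing lifetimes, Sun and Zhou (2001) obtained a strong representation of $\widehat F_n$, and Bolbolian Ghalibaf et al. (2010) gave a Gaussian approximation. Fakoor and Jomhoori (2011) applied the latter to $f_n$. They place the mixing assumption on the $N$ latent lifetimes and state the approximation under $P(\cdot\mid n)$. Other authors, such as Ould-Saïd et al. (2009), place it directly on the observed sample.

Under dependence, however, the number of lost subjects carries information about the lifetimes of their observed neighbors. We therefore ask: *what do $\widehat F_n$ and $f_n$ actually do given $n=m$, and for which $m$ can they be trusted?* We know of no earlier treatment of this question.

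The closest results lie outside survival analysis. Steck (1957) and Holst (1981) proved conditional limit theorems for independent summands, and Hájek (1964) treated independent Bernoulli sampling conditioned on its size. Csiszár et al. (1987) studied conditioning on large deviations in a Markov setting, and Dolgopyat and Sarig (2023) give local limit theorems for Markov chains. We assume strong mixing alone, which does not in general imply a local limit theorem. Here the truncation itself supplies the necessary smoothing.

**Definition 1.1.** The strong mixing coefficients of a stationary sequence $\{X_i,\ i\in\mathbb Z\}$ are
$$\alpha(k)=\sup\{|P(E\cap E')-P(E)P(E')|:\ E\in\sigma(X_i,\,i\le0),\ E'\in\sigma(X_i,\,i\ge k)\}.$$

Write $a_F,b_F$ and $a_G,b_G$ for the endpoints of the two supports. The following assumptions hold throughout. The mixing rate is that of Fakoor and Jomhoori (2011).

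**Assumptions.**

1. $\{X_i\}$ is strictly stationary with marginal $F$, and $\alpha(k)\le A\,\omega(k)$ for $k\ge1$, where $\omega(k)=\exp\{-(\log k)^{1+\nu}\}$ and $A,\nu>0$. The class of all such laws, for fixed $F,A,\nu$, is denoted by $\mathcal P$.
2. The $T_i$ are i.i.d. with continuous d.f. $G$ and are independent of $\{X_i\}$. Moreover $a_G<a_F$, $b_G\le b_F$, and $\gamma<1$.
3. $f$ is continuous on $[0,b_F)$. A number $b$ with $0<F(b)<1$ is fixed, and $\|\cdot\|$ denotes the supremum norm on $[0,b]$.
4. $K$ is a probability density of bounded variation that vanishes outside $[-1,1]$, and $h_n=n^{-\beta}$ with $0<\beta<1$.

By Assumption 2, $G(X_1)\ge G(a_F)>0$, the variable $G(X_1)$ is not constant, and $v=E[G(X_1)(1-G(X_1))]$ is positive.

Section 2.1 gives the conditional Gaussian approximation. Section 2.2 treats uniform consistency, and Section 2.3 shows that the thresholds are sharp. The lemmas are proved in the Appendix.

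## 2. Asymptotic Behaviors

Let
$$\sigma^2=\gamma(1-\gamma)+\sum_{k\ne0}\operatorname{Cov}(G(X_0),G(X_k)).$$
Then $\sigma^2\ge v$, since $\sigma^2-v$ is the limit of $N^{-1}\operatorname{Var}\sum_{i\le N}G(X_i)$. For $\kappa>0$, define
$$z=\frac{m-\gamma N}{\sigma\sqrt N},\qquad \mathcal M_N(\kappa)=\{m\in\{1,\dots,N\}:\ z^2/2\le(\kappa\log N)^{1+\nu}\}.$$
We write $\mathbb P_m=P(\cdot\mid n=m)$ and $\mathbb E_m$ for its expectation. Put
$$\mu(t)=\frac1\sigma\sum_{k\ne0}\operatorname{Cov}\big(1(X_0\le t),G(X_k)\big),\tag{2.1}$$
$$\Gamma(s,t)=(1-F(s))(1-F(t))\int_0^{s\wedge t}\frac{dF}{G(1-F)^2}+\sum_{k\ne0}\operatorname{Cov}\big(1(X_0\le s),1(X_k\le t)\big).$$
Let $B$ be a centered Gaussian process on $[0,b]$ with covariance
$$\Gamma(s,t)-\mu(s)\mu(t).\tag{2.2}$$
The proof of Theorem 2.1 shows that $B$ exists and has a continuous version.

Below, $N$ is large. The positive constants $c,C$ may depend on the fixed objects and exponents, but not on $N$, on $m$, or on the law in $\mathcal P$. We abbreviate
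$$L=\log N,\qquad \tau=L^{3(1+\nu)/2},\qquad S_k(g)=\sum_{i=1}^kg(W_i).$$

### 2.1. Conditional Gaussian Approximation

**Theorem 2.1.** *Suppose that Assumptions 1–3 hold and $\kappa<1/2$. Then, uniformly over $\mathcal P$ and $m\in\mathcal M_N(\kappa)$,*
$$P(n=m)=\frac{e^{-z^2/2}}{\sigma\sqrt{2\pi N}}\,\big(1+O(N^{-c})\big).\tag{2.3}$$
*Moreover, for every measurable functional $\Psi$ on $D[0,b]$ that is bounded by one and 1-Lipschitz for $\|\cdot\|$,*
$$\Big|\mathbb E_m\Psi\big(\sqrt N(\widehat F_n-F)-z\mu\big)-E\Psi(B)\Big|\le C(\log N)^{-\nu/16}.\tag{2.4}$$

**Remark 2.1.** For independent lifetimes, $\mu=0$ and (2.2) is the classical covariance.

Now take $X_i=F^{-1}(\Phi(Y_i))$, where $\Phi$ is the standard normal d.f. and $Y_i$ is a standardized Gaussian AR(1) sequence with positive coefficient. The function $y\mapsto E[G(X_k)\mid Y_0=y]$ is strictly increasing. Hence every term of (2.1) is negative when $0<F(t)<1$.

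At $m=n$, the variable $z$ is asymptotically standard normal, so the drift $z\mu$ is present for typical samples. Thus an approximation of the PL process by a centered Gaussian process, as in Theorem 2.1 of Fakoor and Jomhoori (2011), cannot be read literally under $P(\cdot\mid n)$. Averaging over $z$ removes the drift and restores the covariance $\Gamma$.

The proof rests on three lemmas. The first is a finite-dimensional form of the theorem. The *long-run covariance matrix* of a stationary vector sequence is the sum of its autocovariance matrices over all lags.

**Lemma 2.1.** *Let $\kappa<1/2$. Let $g$ be a vector of at most $1+L^{\nu/2}$ centered functions of $W_1$, bounded by a fixed constant. Let $(Z_0,Z)$ be centered Gaussian with the long-run covariance matrix of $((I_i-\gamma)/\sigma,\,g(W_i))$, and put $\mu_g=E[Z_0Z]$ and $Z^\perp=Z-\mu_gZ_0$. Then (2.3) holds. Also, for some $c_1\in(0,1/2)$ and all $m\in\mathcal M_N(\kappa)$,*
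$$\big|\mathbb E_m\Psi(N^{-1/2}S_N(g)-z\mu_g)-E\Psi(Z^\perp)\big|\le CN^{-c_1}$$
*whenever $\Psi$ is bounded by one and 1-Lipschitz for the maximum norm.*

*Proof.* See the Appendix.

For the other two lemmas, define
$$H(t)=\int_0^tG\,dF,\qquad H_N(t)=\frac1N\sum_{i\le N}I_i1(X_i\le t),\qquad D=G(1-F),\qquad D_N=\frac nNC_n.$$
We identify distribution functions with their measures, and set
$$\Delta=\|H_N-H\|+\|D_N-D\|,\qquad \Omega(u)=\sup_{J:\,F(J)\le u}|(H_N-H)(J)|,$$
where $J$ ranges over the subintervals of $[0,b]$. The influence function of the PL estimator is
$$\psi_t(W)=(1-F(t))\Big\{\frac{1(T\le X\le t)}{D(X)}-\int_0^t\frac{1(T\le s\le X)}{D(s)(1-F(s))}\,dF(s)\Big\}.$$

**Lemma 2.2.** *Let $d_0=G(a_F)(1-F(b))$ and suppose that $\Delta\le d_0/2$. For $0<u\le1$ and every interval $J\subset[0,b]$ with $F(J)\le u$,*
$$|(\widehat F_n-F)(J)|\le C\{\Omega(u)+(\Delta+N^{-1})u\},\tag{2.5}$$
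$$\sup_{t\le b}|\widehat F_n(t)-F(t)-N^{-1}S_N(\psi_t)|\le C\{\Omega(u)(1+\Delta/u)+\Delta^2+N^{-1}\}.\tag{2.6}$$
*In particular, $\|\widehat F_n-F\|\le C(\Delta+N^{-1})$. These bounds are deterministic, hold for any continuous $F$, and have constants depending only on a lower bound for $d_0$.*

*Proof.* See the Appendix.

**Lemma 2.3.** *Let $\kappa<1$ and $\varepsilon,\rho\in(0,1)$. If $\kappa\ge1/2$, assume also that $\rho>\kappa$. For $m\in\mathcal M_N(\kappa)$, with $\mathbb P_m$-probability $1-O(N^{-1})$,*
$$\Delta\le C\tau^2(N^{-1/2}+N^{\rho-1}),\qquad \Omega(u)\le C\tau^2\big(\sqrt{u^{1-\varepsilon}/N}+N^{\rho-1}\big)\quad(N^{-1}\le u\le1).$$

*Proof.* See the Appendix.

We also use a standard covariance bound. Since the $T_i$ are i.i.d. and independent of the lifetimes, $\{W_i\}$ has the same mixing coefficients as $\{X_i\}$. Hence, for bounded $g,g'$ with $E|g(W_0)|\le u$ and any $\varepsilon\in(0,1)$,
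$$\sum_{k\in\mathbb Z}|\operatorname{Cov}(g(W_0),g'(W_k))|\le Cu+C\sum_{k\ge1}\min(u,\alpha(k))\le Cu^{1-\varepsilon}.\tag{2.7}$$

*Proof of Theorem 2.1.* Formula (2.3) is part of Lemma 2.1. The functions $\psi_t$, $t\le b$, are uniformly bounded. Integrating out $T$ gives
$$E[\psi_t\mid X]=1(X\le t)-F(t).$$
Since $\psi_t=0$ when $I=0$, we have $\operatorname{Cov}(\psi_t,I)=E\psi_t=0$.

The expression in braces in $\psi_t$ is the integral of $1/D$ against the compensated counting process $1(T\le X\le\cdot)$. Therefore $E\psi_s\psi_t$ is the first term of $\Gamma(s,t)$. At nonzero lags, covariances can be computed by conditioning on the lifetimes. It follows that, for $g=(\psi_{t_j})_j$, the vector $\mu_g$ equals $(\mu(t_j))_j$ and $Z^\perp$ has covariance (2.2).

Since $E|\psi_t-\psi_s|\le C|F(t)-F(s)|$, inequality (2.7) gives
$$|\mu(t)-\mu(s)|+E(B(t)-B(s))^2\le C|F(t)-F(s)|^{1/2}.\tag{2.8}$$
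In particular, $B$ has a continuous version.

Let $\mathcal T_k$ consist of the smallest points $t\ge0$ with $F(t)=j2^{-k}F(b)$, $0\le j\le2^k$. Let $[t]_k$ be the largest point of $\mathcal T_k$ not exceeding $t$. Let $k_0$ and $k_1$ be the largest integers with $2^{k_0}\le L^{\nu/2}$ and $2^{k_1}\le N^{c_1/2}$. Put
$$Y(t)=\sqrt N(\widehat F_n(t)-F(t))-z\mu(t),\qquad Y^0(t)=N^{-1/2}S_N(\psi_t)-z\mu(t).$$

Apply Lemma 2.3 with $\rho=1/4$ and $\varepsilon=1/2$, and Lemma 2.2 with $u=2^{-k_1}$. Together with (2.8) and $|z|\le\tau$, they give
$$\sup_{t\le b}|Y(t)-Y^0([t]_{k_1})|\le CN^{-c}$$
with $\mathbb P_m$-probability $1-O(N^{-1})$.

Next let $s,t$ be adjacent in $\mathcal T_k$, where $k\le k_1$. Apply Lemma 2.1 to $g=\psi_t-\psi_s$ and the function $x\mapsto(1\wedge x^8)/8$. By (2.8),
$$\mathbb E_m\big[1\wedge|Y^0(t)-Y^0(s)|^8\big]\le C2^{-2k}+CN^{-c_1}\le C2^{-2k}.$$
There are $2^k$ such pairs. Summing over the levels,
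$$\mathbb E_m\Big[1\wedge\sup_t|Y^0([t]_{k_1})-Y^0([t]_{k_0})|\Big]\le C\sum_{k>k_0}2^{-k/8}\le CL^{-\nu/16}.$$
The same argument gives $E\sup_t|B(t)-B([t]_{k_0})|\le CL^{-\nu/16}$.

Finally, Lemma 2.1 with $g=(\psi_t)_{t\in\mathcal T_{k_0}}$ compares $\Psi(Y^0([\cdot]_{k_0}))$ with $\Psi(B([\cdot]_{k_0}))$, with error $O(N^{-c_1})$. Adding the errors proves (2.4). ∎

### 2.2. Conditional Uniform Consistency

**Theorem 2.2.** *Suppose that Assumptions 1–4 hold. The following statements hold uniformly over $\mathcal P$ and $m\in\mathcal M_N(\kappa)$, for every $\delta>0$.*

*(i) If $1/2\le\kappa<1$, then $\mathbb P_m(\|\widehat F_n-F\|>N^{\kappa-1+\delta})\to0$.*

*(ii) If $\kappa<1/2$ or $\kappa+\beta<1$, then $\mathbb P_m(\|f_n-f\|>\delta)\to0$.*

*Proof.* Part (i) follows from Lemmas 2.2 and 2.3 with $\kappa<\rho<\min(1,\kappa+\delta)$.

For (ii), either hypothesis allows us to take $\rho<1-\beta$ in Lemma 2.3. Take $\varepsilon$ with $\beta(1+\varepsilon)<1$, and apply the lemmas on $[0,b']$, where $b<b'<b_F$. Write $h=m^{-\beta}\asymp N^{-\beta}$. With probability tending to one, $\Delta=o(1)$ and $\Omega(Ch)=o(h)$.

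By (2.5), $(\widehat F_n-F)(J)=o(h)$ uniformly over intervals $J\subset[0,b']$ of length at most $2h$. Since $K$ has bounded variation, integration by parts gives
$$\sup_{t\le b}\Big|f_n(t)-\frac1h\int K\Big(\frac{t-s}h\Big)f(s)\,ds\Big|=o(1).$$
The integral term tends uniformly to $f$ by continuity. ∎

**Remark 2.2.** Fix a law in $\mathcal P$ and any $\kappa>0$. Lemma A.3 and the Borel–Cantelli lemma show that $n\in\mathcal M_N(\kappa)$ for all large $N$, almost surely. At the realized sample size, conditioning therefore preserves consistency, although it changes the limit law when $\mu\ne0$.

### 2.3. Sharpness of the Thresholds

**Theorem 2.3.** *Suppose that Assumptions 1–4 hold and $\kappa>1/2$. In each case below there are laws $P_N\in\mathcal P$ and integers $m_N\in\mathcal M_N(\kappa)$, with $\sigma$ computed under $P_N$, such that the conclusion holds under $P_N(\cdot\mid n=m_N)$.*

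*(i) Let $1/2<\rho<\min(\kappa,1)$. With probability tending to one,*
$$\|\widehat F_n-F\|\ge cN^{\rho-1}\qquad\text{and}\qquad\|f_n\|\ge cN^{\rho+\beta-1}.$$

*(ii) Let $\kappa>1$. Let $F_1$ be any d.f. such that $dF_1/dF$ is bounded between positive constants and $\int G\,dF_1=\gamma$. Then $\|\widehat F_n-F_1\|\to0$ in probability.*

**Remark 2.3.** By (i), Theorem 2.1 fails for $\kappa>1/2$, and the exponent in Theorem 2.2(i) is exact. If $\kappa>1/2$ and $\kappa+\beta>1$, one can take $\rho>1-\beta$, and then $\|f_n\|\to\infty$. The range of safe bandwidths thus jumps from $\beta<1$ to $\beta<1/2$ as $\kappa$ crosses $1/2$. The usual choice $\beta=1/5$ has threshold $\kappa=4/5$.

We do not decide the boundary cases. These are $\kappa=1/2$ for the Gaussian limit and for $\beta\ge1/2$, $\kappa+\beta=1$ for $f_n$, and $\kappa=1$ for the consistency of $\widehat F_n$.

The proof makes one long run of atypical lifetimes the cheapest explanation of the observed count. This is the "one big jump" mechanism familiar from heavy-tailed sums; see Armendáriz and Loulakis (2011).

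*Proof of Theorem 2.3.* In case (ii), choose $\rho\in(1,\kappa)$. In both cases, choose $\rho<\rho'<\kappa'<\kappa$ and put
$$\ell=\lfloor N^\rho\rfloor,\quad \ell_0=\min(\ell,N),\quad \theta=\omega(N^{\rho'}),\quad \sigma_0^2=\gamma(1-\gamma),$$
$$m=\Big\lceil\gamma N+\sigma_0\sqrt{2N(\kappa'L)^{1+\nu}}\Big\rceil,\qquad x=m-\gamma N.$$
Since $\rho>1/2$, we have $x/\ell_0\to0$.

*Construction.* In case (ii), let $Q=F_1$. In case (i), choose $t_0\in(0,b)$ with $f(t_0)>0$. Let $U$ be $F$ conditioned on $J_0=[t_0-1/N,t_0+1/N]$, and let $Q=(1-\eta)F+\eta U$ for a small fixed $\eta>0$. Define
$$dQ_1=dQ+c_N(G-\gamma)\,dF,\qquad c_N=\frac{\gamma+x/\ell_0-\int G\,dQ}{\operatorname{Var}G(X_1)},\qquad Q_0=\frac{F-\theta Q_1}{1-\theta}.$$
Then $c_N=O(\eta)+o(1)$ in case (i), and $c_N=o(1)$ in case (ii). Thus $Q_0$ and $Q_1$ are probability distributions, with
$$c\le dQ_1/dF\le CN,\qquad dQ_0/dF=1+O(N\theta),\qquad\int G\,dQ_1=\gamma+x/\ell_0.$$
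In case (i), we also have $Q_1(J_0)\ge\eta$.

Let $\{\xi_i\}$ be the stationary chain on $\{0,1\}$ which, at each step, is redrawn from the Bernoulli$(\theta)$ law with probability $1/\ell$ and otherwise stays put. Given this chain, let the $X_i$ be independent with laws $Q_{\xi_i}$. The marginal is $F$, and
$$\alpha(k)\le\theta(1-1/\ell)^k.$$

Fix $\rho''\in(\rho,\rho')$. For $k\le N^{\rho''}$, we have $\theta\le A\omega(k)$. For larger $k$, we have $k/\ell\ge k^{1-\rho/\rho''}\ge(\log k)^{1+\nu}$. So the law belongs to $\mathcal P$. Also $\sigma^2=\sigma_0^2+O(\theta\ell)$, which gives $m\in\mathcal M_N(\kappa)$.

*Conditioning forces a run.* Let $R=\sum_{i\le N}\xi_i$. Given the chain, $n$ is a sum of independent Bernoulli variables with parameters $\gamma+o(1)$ and total mean
$$\gamma N+xR/\ell_0+O(N\theta).$$
By the local limit theorem for such sums, $P(n=m\mid\xi)\le CN^{-1/2}$ always, and $P(n=m\mid\xi)\ge cN^{-1/2}$ when $R=\ell_0$.

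Considering a run of ones that starts at time one, we find $P(R=\ell_0)\ge c\theta/\ell$ in case (i), and $P(R=N)\ge\theta/2$ in case (ii). Therefore
$$P(n=m)\ge c\theta N^{-3/2}\ \text{ in case (i)},\qquad P(n=m)\ge c\theta N^{-1/2}\ \text{ in case (ii)}.\tag{2.9}$$

On $\{R\le\eta'\ell_0\}$, Bernstein's inequality gives
$$P(n=m\mid\xi)\le\exp\{-(1-\eta')^2(1+o(1))(\kappa'L)^{1+\nu}\}.$$
For small fixed $\eta'>0$ this is $o(\theta N^{-3/2})$, because $\kappa'>\rho'$. Hence $\mathbb P_m(R>\eta'\ell_0)\to1$.

In case (ii), the event $0<R<N$ requires a change of state, so it has probability at most $2N\theta/\ell=o(\theta)$. The bound $P(n=m\mid\xi)\le CN^{-1/2}$ and (2.9) then give $\mathbb P_m(R=N)\to1$.

*The estimators follow the run.* Put $\bar F=(1-R/N)Q_0+(R/N)Q_1$. Given the chain, the $W_i$ are independent, and the means of $H_N$ and $D_N$ are the functions $H$ and $D$ associated with $\bar F$.

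Apply Hoeffding's inequality at $O(N)$ quantiles and interpolate by monotonicity. The corresponding $\Delta$ is at most $C\tau N^{-1/2}$, except with probability $O(Ne^{-\tau})$. Since $1-\bar F(b)\ge c$, Lemma 2.2 and (2.9) yield
$$\mathbb P_m\big(\|\widehat F_n-\bar F\|\le C\tau N^{-1/2}\big)\to1.$$

In case (ii), $\bar F=Q_1$ when $R=N$, and $\|Q_1-F_1\|\to0$. This proves (ii).

In case (i), we obtain
$$\widehat F_n(J_0)\ge\eta R/N-C\tau N^{-1/2}\ge cN^{\rho-1},$$
whereas $F(J_0)=O(N^{-1})$. This proves the first inequality. Since $K\ge0$ and $h_m\ge1/N$, the integral of $f_n$ over $[t_0-2h_m,t_0+2h_m]$ is at least $\widehat F_n(J_0)$. This proves the second. ∎

## Appendix

Call a quantity **$\rho$-negligible** if it is at most $\exp\{-(1-o(1))(\rho L)^{1+\nu}\}$, uniformly over the objects concerned. An event is $\rho$-negligible if its probability is.

Both $\alpha(\lfloor N^\rho\rfloor)$ and $e^{-\tau}$ are $\rho$-negligible. The property survives multiplication by $\exp\{o(L^{1+\nu})\}$, and hence unions of polynomially many events. We write $p(k)=P(n=k)$.

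The first lemma is a form of the couplings of Berbee (1979) and Bradley (1983).

**Lemma A.1.** *Let $Y_1,\dots,Y_r$ be determined by successive index intervals at distances at least $q$.*

*(a) If each $Y_j$ takes at most $M$ values, their joint law is within $rM\alpha(q)$ of the product of the marginals in total variation.*

*(b) Suppose that $r\le N$, $q\ge\lfloor N^\rho\rfloor$, and $Y_j\in[-CN,CN]^d$ with $d\le2+L^{\nu/2}$. On an enlarged space there are independent $Y_j'$, with the laws of the $Y_j$, such that $\max_j|Y_j-Y_j'|_\infty\le1/N$ outside a $\rho$-negligible event.*

*Proof.* Each value $y$ satisfies
$$E|P(Y_j=y\mid Y_1,\dots,Y_{j-1})-P(Y_j=y)|\le2\alpha(q).$$
Summing over $y$ and using induction on $j$ proves (a).

For (b), round down to the lattice of mesh $1/N$. This leaves $(CN^2)^d=\exp\{o(L^{1+\nu})\}$ values. Couple the rounded vectors with independent ones by (a), and draw each $Y_j'$ from its conditional law given its rounded value. ∎

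**Lemma A.2.** *Let $\rho,\varepsilon\in(0,1)$ and $k\le N$. If $g$ is centered and bounded by a fixed constant, with $E|g|\le u$, then outside a $\rho$-negligible event*
$$|S_k(g)|\le C\tau\big(\sqrt{ku^{1-\varepsilon}}+N^\rho\big).$$

*Proof.* Use blocks of length $\lfloor N^\rho\rfloor$. Apply Lemma A.1(b) separately to the odd and the even block sums. Their total variance is at most $Cku^{1-\varepsilon}$ by (2.7). Now apply Bernstein's inequality at probability level $e^{-\tau}$. ∎

We next use a theorem of Zaitsev (1987), in the coupling form used by Berthet and Mason (2006). Let $S$ be a sum of independent centered vectors in $\mathbb R^d$, each of Euclidean norm at most $M$. For each $y>0$, there is a coupling with a centered Gaussian vector $S'$ of the same covariance such that
$$P(|S-S'|>y)\le Cd^{5/2}\exp\{-y/(Cd^{5/2}M)\},\tag{A.1}$$
where $C$ is absolute.

**Lemma A.3.** *Let $0<\rho<1/2$. Let $g$ have $d\le2+L^{\nu/2}$ centered coordinates, bounded by a fixed constant, and long-run covariance matrix $\Sigma$. There are $c_0\in(0,1/2)$, depending only on $\rho$, and a coupling with $Z\sim\mathcal N(0,\Sigma)$ such that*
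$$|N^{-1/2}S_N(g)-Z|_\infty\le N^{-c_0}$$
*outside a $\rho$-negligible event.*

*Proof.* Put $a=(1/2-\rho)/2$, $\ell=\lfloor N^{1/2-a}\rfloor$, and $q=\lfloor N^\rho\rfloor$. Form $r=\lfloor N/(\ell+q)\rfloor$ pairs of alternating blocks of lengths $\ell$ and $q$. The leftover indices contribute $O(\ell)$.

By Lemma A.1(b) and Bernstein's inequality, the short blocks contribute at most $C\tau N^{(1-a)/2}$ to each coordinate, outside a $\rho$-negligible event.

Replace the long block sums by independent ones and apply (A.1) with $y=Cd^3\ell\tau$. The resulting Gaussian vector, divided by $\sqrt N$, has covariance
$$\Sigma'=(r/N)\operatorname{Cov}S_\ell(g).$$
Since $\sum_k k\alpha(k)\le C$, the entries of $\Sigma'-\Sigma$ are $O(N^{-a})$.

In operator norm, the square roots of $\Sigma'$ and $\Sigma$ therefore differ by at most $C(dN^{-a})^{1/2}$. Applying the two square roots to one standard Gaussian vector introduces an error of at most $Cd\tau N^{-a/2}$, except with probability $O(de^{-\tau})$. Thus $c_0=a/3$ works. ∎

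The next lemma compares neighboring sample sizes by resampling one truncation time. Exchangeable pairs were used to measure the smoothness of lattice distributions by Röllin and Ross (2015). Here we need errors relative to the very small numbers $p(k)$.

**Lemma A.4.** *Let $\Theta$ be a function of $(W_1,\dots,W_N)$, bounded by one, which changes by at most $\delta$ when one $T_i$ is changed. Put $\Theta_k=E[\Theta\,1(n=k)]$. There is a sequence $\zeta_N$, $\rho$-negligible for every $\rho<1$, such that*
$$|\Theta_{k+1}-\Theta_k|\le C\big(\sqrt{\tau/N}+\delta\big)\big(p(k)+p(k+1)\big)+C\zeta_N.\tag{A.2}$$
*Consequently,*
$$p(k)\le\exp\big\{C|k-m|\sqrt{\tau/N}\big\}\,\big(p(m)+CN\zeta_N\big).\tag{A.3}$$

*Proof.* Write $G_i=G(X_i)$, and put
$$V=\max\Big\{\sum_iG_i(1-G_i),\frac{vN}2\Big\},\qquad U_+=\frac1V\sum_iI_i(1-G_i),\qquad U_-=\frac1V\sum_i(1-I_i)G_i.$$
Let $T_i'$ be an independent copy of $T_i$. Let $I_i'$ and $\Theta^{(i)}$ be the values obtained on substituting it for $T_i$. The variable $V$ depends only on the lifetimes, so exchanging $T_i$ and $T_i'$ gives
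$$E\big[\Theta V^{-1}I_i(1-I_i')\,1(n=k+1)\big]=E\big[\Theta^{(i)}V^{-1}(1-I_i)I_i'\,1(n=k)\big].$$
Replace $\Theta^{(i)}$ by $\Theta$, integrate out $T_i'$, and sum over $i$. We obtain
$$E[\Theta U_+1(n=k+1)]=E[\Theta U_-1(n=k)]+O(\delta)p(k).\tag{A.4}$$

Always $0\le U_\pm\le2/v$. By Lemma A.2, the event $\sum_iG_i(1-G_i)<vN/2$ is $\rho$-negligible for every $\rho<1$. Given the lifetimes, both sums defining $U_\pm$ have independent terms and mean $\sum_iG_i(1-G_i)$. Hoeffding's inequality therefore gives
$$|U_\pm-1|\le C\sqrt{\tau/N}$$
outside a further event of probability at most $4e^{-2\tau}$. Substitution in (A.4) proves (A.2). Taking $\Theta=1$ and iterating in either direction proves (A.3). ∎

*Proof of Lemma 2.1.* Choose $\rho\in(\kappa,1/2)$, and let $\varphi$ be the standard normal density. For $m\in\mathcal M_N(\kappa)$, every $\rho$-negligible quantity is $O(N^{-s}\varphi(z))$ for all $s$.

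Take $c_0$ from Lemma A.3, and put
$$w=N^{(1-c_0)/2},\qquad u=\frac w{\sigma\sqrt N},\qquad\Theta=\Psi(N^{-1/2}S_N(g)-z\mu_g).$$
Lemma A.4 applies with $\delta=CN^{-1/2}$. For $|k-m|\le w$, inequality (A.3) gives $p(k)\le2(p(m)+CN\zeta_N)$. Sum (A.2) from $m$ to $k$, and then average over these $k$. This yields
$$\Theta_m=\frac1{2w}E[\Theta\,1(|n-m|\le w)]+O\big(N^{-c_0/3}p(m)+N\zeta_N\big).\tag{A.5}$$

Couple the normalized sums of $((I_i-\gamma)/\sigma,\,g(W_i))$ with $(Z_0,Z)$ by Lemma A.3. Outside a $\rho$-negligible event, the indicators of $|n-m|\le w$ and $|Z_0-z|\le u$ differ only if
$$\big||Z_0-z|-u\big|\le N^{-c_0}.$$
This has probability $O(N^{-c_0}\varphi(z))$. When both indicators equal one, $\Theta=\Psi(Z^\perp)+O(N^{-c_0/2})$.

The vector $Z^\perp$ is independent of $Z_0$, and
$$P(|Z_0-z|\le u)=2u\varphi(z)\big(1+O(N^{-c_0/3})\big).$$
Hence (A.5) becomes
$$\Theta_m=\frac{\varphi(z)}{\sigma\sqrt N}\big\{E\Psi(Z^\perp)+O(N^{-c_0/3})\big\}+O(N^{-c_0/3}p(m)).$$
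The choice $\Psi=1$ gives (2.3). Dividing by $p(m)$ gives the other assertion, with $c_1=c_0/3$. ∎

Beyond $\kappa=1/2$, the local limit theorem can fail. Its lower bound nevertheless persists on the logarithmic scale.

**Lemma A.5.** *If $\kappa<1$, then uniformly over $\mathcal P$ and $m\in\mathcal M_N(\kappa)$,*
$$p(m)\ge\exp\{-(1+o(1))(\kappa L)^{1+\nu}\}.$$

*Proof.* Fix $\rho\in(\kappa,1)$ and an integer $r\ge2$ with $3\kappa^{1+\nu}/r<4^{-(1+\nu)}$. Put $q=\lfloor N^\rho\rfloor$ and $N'=\lfloor N/r\rfloor-q$. Form $r$ segments of length $N'$, each followed by a gap of length $q$. Fewer than $r$ indices remain.

Let $E_j$ be the event that segment $j$ contains exactly $\lfloor\gamma N'+(m-\gamma N)/r\rfloor$ observed pairs. By the choice of $r$, formula (2.3) applies to a segment. The common probability $e_N=P(E_j)$ therefore satisfies
$$e_N\ge\exp\{-(1+o(1))(\kappa L)^{1+\nu}/r\}.$$

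Let $E_i'$ be the event that the count in gap $i$ differs from $\gamma q$ by more than $\sqrt N$. By Lemma A.2, it is $1/4$-negligible. Thus $P(E_i')=o(e_N^2)$. Also $\alpha(q)=o(e_N^r)$, since $\rho>\kappa$.

Mixing gives
$$P\Big(\bigcap_jE_j\Big)\ge e_N^r-r\alpha(q).$$
To bound the intersection with $E_i'$, discard the events of the at most two segments adjacent to gap $i$. The remaining events concern intervals at distances at least $q$, so
$$P\Big(E_i'\cap\bigcap_jE_j\Big)\le P(E_i')e_N^{r-2}+r\alpha(q)=o(e_N^r).$$

When all the $E_j$ and none of the $E_i'$ occur, $|n-m|\le(r+1)\sqrt N$. By (A.3),
$$e_N^r/2\le P\big(|n-m|\le(r+1)\sqrt N\big)\le(N+1)e^{C\sqrt\tau}\big(p(m)+CN\zeta_N\big).$$
Since $\sqrt\tau=o(L^{1+\nu})$ and $\zeta_N$ is $\rho$-negligible, the result follows. ∎

*Proof of Lemma 2.2.* We work on $[a_F,b]$, where $D\ge d_0$ and $D_N\ge d_0/2$. Each of $D$ and $D_N$ is a difference of two monotone functions bounded by one. Their reciprocals therefore have variation at most $C$.

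For a finite signed measure $\lambda$ and a function $g$ with variation $V_J(g)$ on an interval $J$, integration by parts gives
$$\Big|\int_Jg\,d\lambda\Big|\le2\big(\sup_J|g|+V_J(g)\big)\sup_{J'\subset J}|\lambda(J')|,\tag{A.6}$$
where $J'$ ranges over intervals.

Put $\widehat\Lambda=-\log(1-\widehat F_n)$ and $\Lambda=-\log(1-F)$. By (1.1), with or without ties,
$$\widehat\Lambda(J)=(1+O(N^{-1}))\int_J\frac{dH_N}{D_N},\qquad\Lambda(J)=\int_J\frac{dH}D.$$
Thus (A.6) bounds $|(\widehat\Lambda-\Lambda)(J)|$ by the right side of (2.5). Since $\Omega(1)\le2\Delta$, we have in particular $\|\widehat\Lambda-\Lambda\|\le C(\Delta+N^{-1})$.

For $J=(s,t]$, write $\widehat F_n(J)=e^{-\widehat\Lambda(s)}(1-e^{-\widehat\Lambda(J)})$, and likewise for $F$. This gives (2.5). Other types of intervals follow by taking limits.

Expanding $1/D_N$, we also have
$$\widehat\Lambda(t)-\Lambda(t)=\frac{S_N(\psi_t)}{N(1-F(t))}+\int_{a_F}^t\Big(\frac1{D_N}-\frac1D\Big)\,d(H_N-H)+O(\Delta^2+N^{-1}).$$
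The integrand is $O(\Delta)$ and has total variation $O(1)$. Divide $[a_F,t]$ into at most $1+1/u$ intervals of $F$-mass at most $u$, and apply (A.6) to each. The integral is at most $C\Omega(u)(1+\Delta/u)$ in absolute value. Exponentiating proves (2.6). ∎

*Proof of Lemma 2.3.* We claim that, for a bounded centered $g$ with $E|g|\le u$,
$$|S_N(g)|\le C\tau^2\big(\sqrt{Nu^{1-\varepsilon}}+N^\rho\big)\tag{A.7}$$
except with $\mathbb P_m$-probability $O(N^{-s})$, for every $s$.

The claim implies the lemma. Apply it to the centered versions of $I_i1(X_i\in J)$ and $I_i1(T_i\in J)$, for the $O(N^2)$ intervals whose endpoints are quantiles of $F$, respectively $G$, at multiples of $1/N$. Then interpolate by monotonicity and use
$$D_N(t)=N^{-1}\sum_iI_i1(T_i\le t)-H_N(t-).$$

If $\kappa\ge1/2$, then $\rho>\kappa$, and the claim follows from Lemmas A.2 and A.5.

Suppose that $\kappa<1/2$, so that $\rho$ may be arbitrarily small. Choose $\rho_1\in(\kappa,1/2)$ and put $\ell=\lfloor N^{\rho_1}\rfloor$. Let $E$ be an event determined by an interval of at most $\ell$ indices. Let $n_1$ and $n_2$ count the observed pairs at distance more than $\ell$ to its left and to its right. Then $0\le n-n_1-n_2\le3\ell$.

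Apply Lemma A.1(a) to $(n_1,1_E,n_2)$ and to $(n_1,n_2)$. This gives
$$P(E,\ n=m)\le P(E)\,P(|n-m|\le3\ell)+CN\alpha(\ell).$$
By (A.3) and (2.3), it follows that
$$\mathbb P_m(E)\le CN\,P(E)+O(N^{-s})\quad\text{for every }s.\tag{A.8}$$

Divide $S_N(g)$ into sums $Y_j$ over blocks of length $\ell$, and put
$$M=C\tau\big(\sqrt{\ell u^{1-\varepsilon}}+N^\rho\big).$$
By Lemma A.2, each event $\{|Y_j|>M\}$ is $\rho$-negligible. By (A.8), their union has $\mathbb P_m$-probability $O(N^{-s})$ for every $s$.

The truncated variables $\bar Y_j=Y_j1(|Y_j|\le M)$ have means $O(N^{-1})$ and total variance at most $CNu^{1-\varepsilon}$. Apply Lemma A.1(b) to the odd and the even blocks, followed by Bernstein's inequality. Outside a $\rho_1$-negligible event,
$$\Big|\sum_j\bar Y_j\Big|\le C\tau\big(\sqrt{Nu^{1-\varepsilon}}+M\big).$$
Since $\rho_1>\kappa$, the exceptional event has $\mathbb P_m$-probability $O(N^{-s})$ by (2.3). This proves (A.7). ∎
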